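\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{model}{Model}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Kh}{\widehat K}
\newcommand{\Wb}{\overline W}
\newcommand{\Io}{\mathring I}
\DeclareMathOperator{\pen}{pen}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\OER}{\mathrm{OER}}

\title{False Positives in Multiscale Quantile Segmentation:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MUSCLE, a method of Liu and Li, divides a sequence into as few segments as
possible, subject to a multiscale quantile test of level $\alpha$ on each
segment. Its main theorem bounds the false discovery rate and the
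overestimation rate by $\alpha$, and the latter also by a quantity that
vanishes as the number of change points grows. This theorem cannot be proved
at full strength: we give a counterexample to each of the three bounds. We
prove a corrected theorem in the same model, by one stopping time and one
integral. It bounds the overestimation rate by $\alpha/(1-\rho+\alpha)$, where
$\rho$ is the level of the test when it is monitored along a growing segment.
Enlarging the critical values makes $\rho=\alpha$ and restores the bound
$\alpha$. The false discovery rate satisfies the same bound up to an explicit
term for missed change points, which cannot be omitted.
\end{abstract}

\tableofcontents

\section{Introduction}

A common way to detect changes in serial data is to look for the coarsest
partition whose segments pass a goodness-of-fit test
\citep{frick,vanegas,runge}. If the test is calibrated on the whole sample,
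spurious change points are rare, but frequent changes are easily missed.
Calibrating on each segment separately, as in FDRSeg \citep{li} and MUSCLE
\citep{liu}, gives more power. It then has to be shown that only a small
proportion of the reported change points are spurious. This paper concerns
that question for MUSCLE.

\subsection{Quantile segmentation model}

We work in the model of \citet{liu}, with indices starting at zero.

\begin{model}\label{model}
Fix $\beta\in(0,1)$ and design points $x_i=i/n$, $0\le i<n$. The unknown signal
is $f=\sum_{k=0}^K\theta_k\mathbf 1_{[\tau_k,\tau_{k+1})}$, where
$0=\tau_0<\dots<\tau_{K+1}=1$ and $\theta_{k-1}\ne\theta_k$. We observe
independent variables $Z_i$ whose distribution functions satisfy
$F_i(f(x_i))=\beta$.
\end{model}

\subsection{Local error control}

Let $\hat\tau_1<\dots<\hat\tau_{\Kh}$ be the estimated change points, and put
$\hat\tau_0=0$ and $\hat\tau_{\Kh+1}=1$. The \emph{cell} of $\hat\tau_j$ is
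$[(\hat\tau_{j-1}+\hat\tau_j)/2,\,(\hat\tau_j+\hat\tau_{j+1})/2)$. Let
$\mathrm{FD}$ count the estimated change points whose cell contains no true
one. The false discovery rate and the overestimation rate are
\[
\FDR=\EE\,\frac{\mathrm{FD}}{\Kh+1},\qquad
\OER=\EE\,\frac{(\Kh-K)_+}{\max\{\Kh,1\}} .
\]
The main result of \citet[Theorem~5]{liu} asserts that, under
Model~\ref{model} and for every $\alpha\in(0,1)$, MUSCLE satisfies
\begin{subequations}
\begin{align}
\FDR&\le\alpha,\label{claimA}\\
\OER&\le\frac{\alpha}{(1-\alpha)K+\alpha}\quad\text{if }K\ge1,\label{claimB}\\
\OER&\le\alpha.\label{claimC}
\end{align}
\end{subequations}

\subsection{Our contribution and related work}

We do not prove this statement, because it is false. Theorem~\ref{t:false}
shows that \eqref{claimA} fails for every $\alpha\le0.05$, that \eqref{claimB}
fails for every $\alpha$, and that \eqref{claimC} fails for $\alpha$ close to
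one. The example for \eqref{claimB} also contradicts the bound
$\PP(\Kh>K)\le\alpha$ in \citet[Theorem~2]{liu}.

In its place we prove, for the same estimator and with no further assumption,
\[
\OER\le\frac{\alpha}{1-\rho+\alpha},\qquad \FDR\le\OER+\eta
\]
(Theorem~\ref{t:main}). Here $\rho\ge\alpha$ is a distribution-free error
probability and $\eta$ is an exponential bound on the probability of missing a
change point. With larger critical values, which still depend only on the
segment length, \eqref{claimC} holds exactly. The proof for the OER is a short
induction followed by an elementary integral. It uses no outside result, no
reduction to a constant signal and no conditioning on the number of true
discoveries. The term $\eta$ requires only the inequalities of Hoeffding and
Pinsker, and the same step gives consistency and localization rates.

The ingredients are known. Restarting a multiscale test after a violation is
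the idea behind the geometric overestimation bounds of \citet{frick} and
\citet{vanegas} for globally calibrated tests. Leaving out the first
observation of each segment, so that a restart costs only one cut, is due to
\citet{liu}. Our integral is a version of the identity of \citet{haldane} for
inverse binomial sampling. Spreading a level over all sample sizes is
customary in sequential analysis \citep{darling}. The detection argument
shortens the midpoint argument of \citet{frick}, \citet{vanegas} and
\citet{liu}. The probability $(1-\alpha)^{K+1}$ in Theorem~\ref{t:loc} is
already noted by \citet{li} and \citet{liu}.

The closest earlier result is the FDR bound of \citet{li} for Gaussian data,
about which we make no claim. \citet{davis} control the FDR of a different
procedure, which reports intervals. \citet{runge} study minimal partitions for
general tests, and single out for computational reasons the property that
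initial pieces of a valid segment are valid. MUSCLE does not enforce this
property. We know of no earlier correction or alternative proof of the theorem
of Liu and Li.

\subsection{Outline and notation}

Section~\ref{s:method} recalls the method. Section~\ref{s:theory} states the
guarantees and Section~\ref{s:counter} the counterexamples.
Section~\ref{s:disc} says what remains open. All proofs are in the Appendix.

A \emph{block} is a set of consecutive indices. An interval $I\subseteq[0,1)$
is said to contain the index $i$ if $x_i\in I$, and $|I|$ is the number of such
indices. Segments are of the form $[u,v)$, and $\Io$ is the interior of $I$.
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

\section{Methodology}\label{s:method}

\subsection{Multiscale test on a segment}

For a block $J$, let $\Wb_J(\theta)$ be the fraction of $i\in J$ with
$Z_i\le\theta$. With $w=\Wb_J(\theta)$ and $\pen(h)=\sqrt{2\log(e/h)}$, put
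\[
L_J(\theta)=|J|\Bigl(w\log\frac w\beta+(1-w)\log\frac{1-w}{1-\beta}\Bigr),
\qquad
T_I(\theta)=\max_{J\subseteq I}
\Bigl\{\sqrt{2L_J(\theta)}-\pen\Bigl(\frac{|J|}{|I|}\Bigr)\Bigr\}.
\]
Where $f=\theta$, the indicators of $Z_i\le\theta$ are i.i.d.\
Bernoulli$(\beta)$. Let $M_m$ be the statistic $T$ computed from the first $m$
terms of one such Bernoulli sequence, and let
$q_\alpha(m)=\min\{q:\PP(M_m>q)\le\alpha\}$.

\subsection{The estimator}

Fix critical values $q(m)\ge q_\alpha(m)$, $m\ge1$. A segment $I$
\emph{accepts} $\theta$ if $|\Io|=0$ or $T_{\Io}(\theta)\le q(|\Io|)$. It is
\emph{feasible} if it accepts some $\theta$. Then $\Kh+1$ is the least number
of feasible segments that partition $[0,1)$, and the $\hat\tau_j$ are the cuts
of such a partition. An accepted value can always be increased slightly, so
adjacent values may be taken distinct.

MUSCLE is the case $q=q_\alpha$, with the minimal partition chosen by the check
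loss. Our results hold for every rule of choice, and whether or not the cuts
are restricted to design points.

\subsection{Pointwise and simultaneous calibration}

Let $m_*$ be the largest number of indices in a true segment, and define
\begin{equation}\label{e:rho}
\rho=\max\bigl\{\alpha,\ \PP\bigl(M_m>q(m)\text{ for some }m<m_*\bigr)\bigr\}.
\end{equation}
This number does not depend on the $F_i$, and $\rho\le m_*\alpha$. Since
$\sum_{m\ge1}1/(m(m+1))=1$, we have $\rho=\alpha$ for the critical values
\[
q^*_\alpha(m)=q_{\alpha/(m(m+1))}(m).
\]
Under the null hypothesis, the Chernoff bound gives
$\PP(L_J>x)\le2e^{-x}$ \citep[Theorem~1]{hoeffding}. A union bound over the
$m(m+1)/2$ blocks yields
$q^*_\alpha(m)\le\sqrt{2\log(m^2(m+1)^2/\alpha)}\le\sqrt{8\log(em/\alpha)}$.
Hence
\begin{equation}\label{e:crit}
q(m)+\pen(l/m)\le\sqrt{18\log(em/\alpha)}
\qquad\text{if } q\le q_\alpha^*\text{ and }1\le l\le m .
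\end{equation}

\section{Statistical Properties}\label{s:theory}

\subsection{Consistency and localization rates}

For $1\le k\le K$, let
\[
\lambda_k=\min\{\tau_k-\tau_{k-1},\,\tau_{k+1}-\tau_k\},\qquad
\xi_k=\min_{i:\,|x_i-\tau_k|<\lambda_k/2}
\Bigl|F_i\Bigl(\frac{\theta_{k-1}+\theta_k}2\Bigr)-\beta\Bigr| .
\]
Choose any radii $\varepsilon_k\in(0,\lambda_k/2]$, so that the intervals
$U_k=(\tau_k-\varepsilon_k,\tau_k+\varepsilon_k)$ are disjoint. Put
$l_k=\lceil n\varepsilon_k\rceil-1$, $c_k=\max_{m\le n}q(m)+\pen(l_k/n)$ and
\begin{equation}\label{e:eta}
\eta=2\sum_{k=1}^K\exp\Bigl(-2\bigl(\sqrt{l_k}\,\xi_k-c_k/2\bigr)_+^2\Bigr).
\end{equation}
If some $l_k$ is zero, set $\eta=1$.

\begin{theorem}[Detection and localization]\label{t:loc}
Assume Model~\ref{model} and $q\ge q_\alpha$. With probability at least
$1-\eta$, every $U_k$ contains an estimated change point. Moreover,
$\PP(\Kh\le K)\ge(1-\alpha)^{K+1}$. Consequently,
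\[
\PP\bigl(\Kh=K\text{ and }|\hat\tau_k-\tau_k|<\varepsilon_k
\text{ for all }k\bigr)\ge(1-\alpha)^{K+1}-\eta .
\]
\end{theorem}

\begin{remark}[Detectable signals]\label{r:detect}
Let $q\le q_\alpha^*$ and $u=\log(en/\alpha)$. Suppose that
\begin{equation}\label{e:detect}
n\lambda_k\xi_k^2\ge50u\qquad\text{for all }k,
\end{equation}
a detectability condition of the type used by \citet{liu}. Take
$\varepsilon_k=25u/(n\xi_k^2)$. Then $l_k\ge n\varepsilon_k/2$, so
$\sqrt{l_k}\,\xi_k\ge\frac52\sqrt{2u}$, while $c_k/2\le\frac32\sqrt{2u}$ by
\eqref{e:crit}. Thus $\eta\le2ne^{-4u}\le\alpha/n$. If also
$(K+1)\alpha\to0$, then $\Kh$ is consistent and each $\tau_k$ is located to
within $\varepsilon_k$ with probability tending to one.
\end{remark}

\subsection{Control of false positives}

\begin{theorem}[Corrected FDR and OER control]\label{t:main}
Assume Model~\ref{model} and $q\ge q_\alpha$. With $\rho$ and $\eta$ as in
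\eqref{e:rho} and \eqref{e:eta},
\[
\OER\le\frac{\alpha}{1-\rho+\alpha}\qquad\text{and}\qquad\FDR\le\OER+\eta .
\]
If $K=0$, then $\FDR\le\OER\le\alpha$. If $q=q^*_\alpha$, then
$\OER\le\alpha$ for every $K$.
\end{theorem}

For MUSCLE itself the first bound is close to $\alpha$ whenever $\rho$ is
small, however large $K$ is. An upper bound for $\rho$ is obtained by replacing
$m_*$ with $n$, and it can be simulated together with $q_\alpha$. For
$q=q^*_\alpha$ and signals satisfying \eqref{e:detect}, the theorem gives
$\FDR\le(1+1/n)\alpha$.

\section{Counterexamples}\label{s:counter}

In this section $\beta=1/2$. The \emph{staircase} with step length $m$ has
$n=(K+1)m$, $\tau_k=k/(K+1)$ and $\theta_k=3k$. Its errors $Z_i-f(x_i)$ are
i.i.d.\ uniform on $[-1,1]$.

\begin{theorem}[Failure of the original bounds]\label{t:false}
The following statements hold for MUSCLE.
\begin{enumerate}
\item[(i)] For every $\alpha\le0.05$ there is an instance of
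Model~\ref{model} with $K=3$ and $\FDR>0.1$.
\item[(ii)] For every $\alpha\in(0,1)$ there are $m$ and $p>0$ such that, on
the staircase with step length $m$ and for all $K$,
\[
\OER\ge p/2\qquad\text{and}\qquad\PP(\Kh>K)\ge1-(1-p)^{K+1}.
\]
\item[(iii)] For every $\alpha$ close enough to one there is $m$ such that, on
the staircase with step length $m$,
$\liminf_{K\to\infty}\OER\ge(1+\alpha)/2$.
\end{enumerate}
Parts (i) and (ii) hold for all critical values with
$q_\alpha\le q\le q_\alpha^*$.
\end{theorem}

The three parts contradict \eqref{claimA}, \eqref{claimB} and \eqref{claimC},
respectively. They also account for the form of Theorem~\ref{t:main}: the term
$\eta$ cannot be dropped, the bound cannot tend to zero with $K$, and $\rho$
cannot always be replaced by $\alpha$.

\begin{remark}[Gaps in the original argument]
Three steps in \citet{liu} are not justified. The proof of their Theorem~2
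passes from $Z$ to $Z-f$, which requires an accepted segment to remain accepted
when it is cut at the true change points. But both the penalty and the critical
value change with the segment length. Their Proposition~7 restarts the test at
the \emph{last} accepted time, which is not a stopping time. Their Lemma~11
treats conditioning on the absence of true discoveries as if the signal were
constant.
\end{remark}

\section{Discussion}\label{s:disc}

The bound on the OER uses nothing about the multiscale statistic except the two
error probabilities $\alpha$ and $\rho$. It therefore applies to minimal
partitions of independent data under other tests on segment interiors.

Our results leave a gap for the original critical values. There $\rho$ is
nondecreasing in $m_*$, so Theorem~\ref{t:main} weakens on long segments. The
values $q^*_\alpha$ avoid this at a cost in power. Part~(iii) of
Theorem~\ref{t:false} needs $\alpha$ very close to one, and we do not decide
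whether MUSCLE satisfies \eqref{claimC} at the levels used in practice.
Parts~(ii) and (iii) need very many change points, and part~(i) needs strongly
heterogeneous noise. None of them conflicts with the simulations of
\citet{liu}.

\appendix

\section{Proofs}

\subsection{Technical results}

Suppose that the indices $a,\dots,b-1$ lie in one true segment, with value
$\theta$. Let $S(a,b)$ be the least number of cuts at design points that divide
$[a/n,b/n)$ into segments accepting $\theta$. It is finite, because
$[i/n,(i+1)/n)$ accepts every value. It depends only on
$Z_{a+1},\dots,Z_{b-1}$.

\begin{lemma}[Restart]\label{l:restart}
For every $k\ge1$, $\PP(S(a,b)\ge k)\le\alpha\rho^{k-1}$.
\end{lemma}

\begin{proof}
For $k=1$ this is the level of the test. Let $k\ge2$, and let $t$ be the first
index in $(a,b)$ for which the test on the block $\{a+1,\dots,t\}$ rejects
$\theta$. Such an index exists with probability at most $\rho$, and it exists
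whenever $S(a,b)\ge1$. By minimality of $t$, the segment $[a/n,t/n)$ accepts
$\theta$, so $S(a,b)\le1+S(t,b)$. The event $\{t=j\}$ depends on indices up to
$j$, and $S(j,b)$ on indices beyond $j$. By induction,
\[
\PP(S(a,b)\ge k)\le\sum_{a<j<b}\PP(t=j)\,\PP(S(j,b)\ge k-1)
\le\rho\cdot\alpha\rho^{k-2}.\qedhere
\]
\end{proof}

\begin{lemma}[Two blocks]\label{l:two}
A segment $I$ is infeasible if $\Io$ contains blocks $J,J'$ of $l$ indices each
such that, for some $\nu\in\mathbb R$ and some $c\ge q(|\Io|)+\pen(l/|\Io|)$,
\begin{equation}\label{e:two}
2\sqrt l\,\bigl(\Wb_J(\nu)-\beta\bigr)>c
\qquad\text{and}\qquad
2\sqrt l\,\bigl(\beta-\Wb_{J'}(\nu)\bigr)>c .
\end{equation}
\end{lemma}

\begin{proof}
The first inequality persists when $\nu$ is replaced by any $\theta\ge\nu$, and
the second for any $\theta\le\nu$. Pinsker's inequality gives
$\sqrt{2L_J(\theta)}\ge2\sqrt l\,|\Wb_J(\theta)-\beta|$, and likewise for $J'$.
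Hence $T_{\Io}(\theta)>q(|\Io|)$ for every $\theta$.
\end{proof}

\subsection{Proofs of Theorems \ref{t:loc} and \ref{t:main}}

For $0\le j\le K$ let $S_j=S(\lceil n\tau_j\rceil,\lceil n\tau_{j+1}\rceil)$,
with $S_j=0$ if the $j$th true segment contains no index. The $S_j$ are
independent. Cutting at the true change points, rounded up to the grid, and
then within each true segment gives a partition into feasible segments. Thus
\begin{equation}\label{e:oracle}
\Kh\le K+N,\qquad N=S_0+\dots+S_K .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:loc}]
Fix $k$ and let $\nu=(\theta_{k-1}+\theta_k)/2$. Choose blocks $J$ and $J'$ of
$l_k$ indices in $U_k$, on the sides of $\tau_k$ where $f<\nu$ and $f>\nu$,
respectively. Then $\EE\Wb_J(\nu)\ge\beta+\xi_k$ and
$\EE\Wb_{J'}(\nu)\le\beta-\xi_k$. By Hoeffding's inequality, each inequality in
\eqref{e:two} with $c=c_k$ fails with probability at most
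$\exp(-2(\sqrt{l_k}\,\xi_k-c_k/2)_+^2)$. If both hold, Lemma~\ref{l:two} shows
that no feasible segment contains $U_k$, so $U_k$ contains an estimated change
point. A union bound gives the first claim. By \eqref{e:oracle} and
Lemma~\ref{l:restart}, $\PP(\Kh\le K)\ge\PP(N=0)\ge(1-\alpha)^{K+1}$. The last
claim follows because the $U_k$ are disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
If $K=0$, then $\FDR\le\OER=\PP(\Kh\ge1)\le\alpha$. Let $K\ge1$. The bound on
the OER is trivial for $\rho=1$, so let $\rho<1$ and $\mu=\alpha/(1-\rho)$. For
$0\le x\le1$, Lemma~\ref{l:restart} and
$1-\rho x\ge1-\rho+\alpha(1-x)$ give
\[
\EE x^{S_j}=1-(1-x)\sum_{k\ge1}x^{k-1}\PP(S_j\ge k)
\ge1-\frac{\alpha(1-x)}{1-\rho x}\ge\frac1{1+\mu(1-x)} .
\]
By \eqref{e:oracle}, independence and the substitution $y=x/(1+\mu(1-x))$,
\[
1-\OER\ge\EE\frac K{K+N}=\int_0^1Kx^{K-1}\,\EE x^N\,dx
\ge\int_0^1\frac{Kx^{K-1}\,dx}{(1+\mu(1-x))^{K+1}}=\frac1{1+\mu}.
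\]
Hence $\OER\le\mu/(1+\mu)=\alpha/(1-\rho+\alpha)$. For $q=q_\alpha^*$ this
equals $\alpha$.

Now suppose that every $U_k$ contains an estimated change point. Then the
points of $\{\hat\tau_0,\dots,\hat\tau_{\Kh+1}\}$ nearest to $\tau_k$ lie in
$U_k\subset(0,1)$, and $\tau_k$ belongs to the cell of one of them. As the
$U_k$ are disjoint, this gives $K$ distinct true discoveries, so
$\mathrm{FD}\le\Kh-K$. By Theorem~\ref{t:loc}, $\FDR\le\OER+\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{t:false}}

Let $\beta=1/2$ and $q_\alpha\le q\le q^*_\alpha$. Call two blocks
\emph{separated} if every observation in one is smaller than every observation
in the other.

\begin{lemma}\label{l:sep}
A segment $I$ is infeasible if it contains two separated blocks of at least
$20\log(e|I|/\alpha)$ indices each.
\end{lemma}

\begin{proof}
Let $u=\log(e|I|/\alpha)\ge1$. Since $\Io$ lacks at most one index of $I$, it
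contains separated blocks of a common size $l\ge19u$. For $\nu$ between their
observations, both left-hand sides in \eqref{e:two} equal $\sqrt l$. By
\eqref{e:crit}, Lemma~\ref{l:two} applies with $c=\sqrt{18u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:false}(i)]
We use Le Cam's two-point method. Take $n=12r$ with
$r\ge20\log(12er/\alpha)$. For $\tau\in\{1/4,3/4\}$, let $\PP_\tau$ be the
model with change points $1/12,\tau,11/12$ and values $0,3,6,9$. The errors are
uniform on $[-\sigma,\sigma]$ if $x_i\in[1/4,3/4)$, where $\sigma=900r$, and
uniform on $[-1,1]$ otherwise. The two laws differ by a shift of $3$ in $6r$
coordinates. Their total variation distance is therefore at most
$6r\cdot3/(2\sigma)=0.01$.

In each of $[0,1/6)$, $[1/6,5/6)$ and $[5/6,1)$, the first $r$ and the last $r$
indices form separated blocks. By Lemma~\ref{l:sep}, the interior of each of
these intervals contains an estimated change point. Theorem~\ref{t:loc} then
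gives $\PP_\tau(\Kh=3)\ge(1-\alpha)^4$, and on this event
\[
0<\hat\tau_1<1/6<\hat\tau_2<5/6<\hat\tau_3<1 .
\]
The cell of $\hat\tau_2$ thus lies in $(1/12,11/12)$ and has length less than
$1/2$. In particular it misses $1/4$ or $3/4$.

Let $A_\tau$ be the event that $\Kh=3$ and this cell misses $\tau$. Then
\[
\PP_{1/4}(A_{1/4})+\PP_{3/4}(A_{3/4})
\ge\PP_{1/4}(A_{1/4}\cup A_{3/4})-0.01\ge0.95^4-0.01>0.8 .
\]
So $\PP_\tau(A_\tau)>0.4$ for one of the two values of $\tau$. In that model
$\hat\tau_2$ is a false discovery on $A_\tau$, whence $\FDR>0.4/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:false}(ii)]
Take $m$ even and so large that $m\ge4r$, where
$r=\lceil20\log(2em/\alpha)\rceil$. On the staircase,
\begin{equation}\label{e:short}
\text{every feasible segment $I$ has }|I|<2m .
\end{equation}
Indeed, if $|I|\ge2m$, some true change point splits $I$ into two separated
blocks of at least $|I|/4$ indices each. Moreover
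$|I|/4\ge20\log(e|I|/\alpha)$, because this holds at $|I|=2m$ and
$y/\log(ey/\alpha)$ increases for $y\ge1$. So Lemma~\ref{l:sep} applies.

Consider the disjoint blocks $V_j=\{i:jm/2-r\le i<jm/2+r\}$ for
$1\le j\le2K+1$. If the two halves of $V_j$ are separated, then by
\eqref{e:short} and Lemma~\ref{l:sep} no feasible segment contains $V_j$. For
the $K$ even values of $j$ the halves are always separated. For odd $j$ they
are separated if the errors are negative on the first half and positive on the
second. These $K+1$ events are independent and have probability $p=4^{-r}$.
Hence $\Kh\ge K+X$ with $X\sim\mathrm{Bin}(K+1,p)$. This gives
$\PP(\Kh>K)\ge1-(1-p)^{K+1}$ and $\OER\ge\EE X/(2K+1)\ge p/2$.
\end{proof}

Part~(iii) uses three published facts. Let $B$ be a standard Brownian motion,
and let $\varphi$ and $\Phi$ be the standard normal density and distribution
function.
\begin{enumerate}
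\item[(F1)] If the maximum defining $M_m$ is restricted to $|J|\ge\log^4m$, it
converges in law to
$M_\infty=\sup_{0\le u<v\le1}\{|B(v)-B(u)|/\sqrt{v-u}-\pen(v-u)\}$
\citep[Theorem~2.1]{frick}.
\item[(F2)] A centred Gaussian measure $\gamma$ satisfies
$\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ for closed, convex, symmetric sets
$A,A'$ \citep{royen}. By monotone limits, this extends from finite dimensions
to countably many events that each bound the absolute values of a family of
increments of $B$.
\item[(F3)] $\PP\bigl(\max_{0\le u\le1}(B(u+1)-B(u))\le y\bigr)
=\Phi(y)^2-\varphi(y)\bigl(y\Phi(y)+\varphi(y)\bigr)$ \citep{slepian}. For
$y>0$ the complementary probability thus exceeds $y\varphi(y)/2$.
\end{enumerate}

\begin{lemma}\label{l:small}
There is $C_0>0$ such that
$\liminf_{m\to\infty}\PP(M_m\le s)\ge\exp(-C_0s^{-6})$ for all $s\in(0,1]$.
\end{lemma}

\begin{proof}
By the Chernoff bound, the probability that a block with $|J|<\log^4m$ makes
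$M_m$ exceed $s$ is, for large $m$, at most
\[
\sum_{l<\log^4m}2m\,e^{-(s+\pen(l/m))^2/2}
\le(\log m)^8\,e^{-s\sqrt{\log m}}\longrightarrow0 .
\]
By (F1), it therefore suffices to bound $\PP(M_\infty\le s/2)$ from below.

Let $G(u,h)=(B(u+h)-B(u))/\sqrt h$ on $[0,1]\times[1/2,1]$, and let
$\pi(y)=\PP(\sup|G|>y)$ for $y\ge\sqrt2$. The field $G$ has unit variance and
$\EE(G(u,h)-G(u',h'))^2\lesssim|u-u'|+|h-h'|$. Cover its domain by $O(y^4)$
squares of side $y^{-2}$. On each square, Dudley's entropy bound gives
$\EE\sup G\le C/y$, and the Borell--TIS inequality gives
$\PP(\sup G>y)\le\exp(-(y-C/y)_+^2/2)$
\citep[Theorems~1.3.3 and~2.1.1]{adler}. Hence
$\pi(y)\lesssim y^4e^{-y^2/2}$. Also $\pi(\sqrt2)<1$, because
$\sup_{[0,2]}|B|\le1/2$ has positive probability. It follows that
$-\log(1-\pi(y))\lesssim y^4e^{-y^2/2}$.

For $d\ge0$ put $y_d=s/2+\pen(2^{-d})$. For $0\le j<2^d$, let $E_{d,j}$ be the
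event that $|B(u+h)-B(u)|\le y_d\sqrt h$ whenever $2^du\in[j,j+1]$ and
$2^dh\in[1/2,1]$. By scaling, $\PP(E_{d,j})=1-\pi(y_d)$. Together these events
imply $M_\infty\le s/2$. Since $y_d^4\lesssim(d+1)^2$ and
$y_d^2/2\ge d\log2+s\sqrt d/2$, (F2) gives
\[
-\log\PP(M_\infty\le s/2)\lesssim\sum_{d\ge0}2^dy_d^4e^{-y_d^2/2}
\lesssim\sum_{d\ge0}(d+1)^2e^{-s\sqrt d/2}\lesssim s^{-6}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:false}(iii)]
We show that a fixed fraction of the indices can lie only in very short
feasible segments. Write $\delta=1-\alpha$ and define $s$ by
$\delta=\exp(-2C_0s^{-6})$, so that $s\to0$ as $\alpha\to1$. By
Lemma~\ref{l:small}, $q_\alpha(\ell)\le s$ for all large $\ell$. Put
\[
h=e^{1-1/(2s^2)},\qquad y=s+1/s,\qquad D=\lceil\log_2(1/\delta)\rceil+5 .
\]
Then $\pen(h)=1/s$, $y\varphi(y)\gtrsim h/s$ and $D\lesssim s^{-6}$.

Let $L$ be a large power of two and $l=\lceil hL\rceil$. Call a block of $L/8$
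indices in the $k$th true segment an \emph{$L$-obstacle} if it contains blocks
$J,J'$ of size $l$ that satisfy \eqref{e:two} with $\nu=\theta_k$ and $c=y$.
If $L/2<|\Io|\le L$, then $q_\alpha(|\Io|)+\pen(l/|\Io|)\le y$. By
Lemma~\ref{l:two}, such a segment $I$ is infeasible when $\Io$ contains an
$L$-obstacle.

For small $s$ and large $L$, a block of $L/8$ indices contains at least
$1/(32h)$ disjoint blocks of size $2l$. By Donsker's theorem and (F3), each of
them contains a suitable $J$ with probability at least $y\varphi(y)/2$,
independently. The same holds for $J'$. So the block fails to be an
$L$-obstacle with probability at most $2e^{-c_1/s}$, where $c_1>0$ is an
absolute constant. Fix $\alpha$ so close to one that
$4(D+1)e^{-c_1/s}\le1/2$.

Now take a power of two $m$ so large that \eqref{e:short} holds and the above
applies to every $L\in\{2m,m,\dots,2^{1-D}m\}$. Call an index $i$ in the middle
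half of a true segment \emph{isolated} if, for each of these $D+1$ values of
$L$, the $L/8$ indices just before $i$ and the $L/8$ indices just after $i$
both form $L$-obstacles. These blocks lie in the same true segment as $i$,
since $L/8\le m/4$. By a union bound, $i$ is isolated with probability at least
$1/2$. The numbers of isolated indices in the $K+1$ true segments are therefore
i.i.d.\ with mean at least $m/4$. With probability tending to one as
$K\to\infty$, there are at least $(K+1)m/8$ isolated indices in total.

Let $I$ be a feasible segment that contains an isolated index $i$. If
$|\Io|>2^{-D}m$, then by \eqref{e:short} we have $L/2<|\Io|\le L$ for one of
the listed $L$. Then $\Io$ has at least $L/4$ indices on one side of $i$, so it
contains an $L$-obstacle, a contradiction. Hence
$|I|\le2^{-D}m+1\le2^{1-D}m$. With probability tending to one, it follows that
\[
\Kh+1\ge\frac{(K+1)m/8}{2^{1-D}m}=2^{D-4}(K+1)\ge\frac{2(K+1)}\delta .
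\]
On this event $\Kh\ge2K/\delta$, and so
$(\Kh-K)/\Kh\ge1-\delta/2=(1+\alpha)/2$.
\end{proof}

\end{document}
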